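# Network Seat Inventory Control with Limited Demand Information: Near-Optimal Policies for Every Network

Claude

*Autonomous unpublished manuscript*

We study network revenue management when only a lower and an upper bound on each product's demand are known, and divisible requests arrive in arbitrary order. For a single leg, a linear program is known to give the policy with the best competitive ratio. We obtain an approximate counterpart for all networks. Suppose there are $m$ legs and each product uses at most $k$ of them. A linear program of polynomial size then yields a deterministic policy whose competitive ratio is within a factor $O(\min\{\log^2 k/\log\log k,\ \log m\})$ of the best ratio that any policy, dynamic or randomized, attains *on the same instance*. The factor does not depend on the fares, capacities or demand bounds. Some loss is unavoidable. For large $k$, every polynomial-time policy loses a factor $\Omega(\log k/\log\log k)$ on some instance, unless NP ⊆ P/poly. Computing the best ratio is NP-hard already for one hub and two fares.

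---

## 1 Introduction

Most revenue management (RM) systems need a probabilistic forecast, and sellers entering a new market rarely have one. Lan and Gao (2007), and the journal version by Lan, Gao, Ball and Karaesmen (2008), showed how to manage without it on a single flight leg. We refer to this work as LGBK. Given a range for the demand of each fare class, they reduce the possible inputs to a few extreme sequences and solve a linear program (LP). The resulting nested booking limits have the best competitive ratio (CR) among all policies for the given data. LGBK leave the network problem open.

Networks are where airlines, railways and hotels make their decisions. Online packing algorithms apply to them, but their guarantees are tight only for the worst network, and they deteriorate as the fares spread out. They do not tell a seller what can be achieved on a particular network with particular forecasts. This is the question that LGBK answered for one leg, and we take it up for networks with divisible requests.

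We make three contributions. First, we give an LP whose value approximates the best CR of every instance within $O(\min\{\log^2k/\log\log k,\log m\})$. Here $m$ is the number of legs and $k$ bounds the number of legs per product. The LP solution defines a policy, made of dedicated seats and load-dependent bid prices, that attains this value. Nested booking limits can replace the bid prices, with a factor that still depends only on $k$. For $k=2$, which covers single-hub networks, the factor is at most 13 (Theorem 1).

Second, we show that an exact and efficient method is out of reach. Unless P = NP, the best CR has no polynomial-time approximation scheme, even with one hub and two fares (Theorem 2). Our $O(\log m)$ approximation of the best CR is optimal up to a factor $(\log\log m)^2$, unless NP has subexponential algorithms. The minimum of the maximum absolute regret is much harder: for large $k$ it is NP-hard to approximate within a power of $k$ (Theorem 3).

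Third, we prove a limit that applies to all efficient policies, including those that re-optimize and never compute a guarantee. For large $k$, none is always within $o(\log k/\log\log k)$ of the best CR, unless NP ⊆ P/poly (Theorem 4).

Section 2 reviews the literature and Section 3 defines the problem. Section 4 develops the policies. Section 5 treats the complexity of the two criteria, Section 6 treats dynamic policies, and Section 7 concludes. Proofs are in the appendices.

## 2 Literature Review

Ball and Queyranne (2009) brought competitive analysis to RM, and LGBK added demand bounds. Later single-resource work covers pricing (Ma, Simchi-Levi and Teo, 2021), knapsacks with frequency predictions (Im et al., 2021), and unreliable advice (Balseiro, Kroer and Kumar, 2023; Golrezaei, Jaillet and Zhou, 2023). Ma and Simchi-Levi (2020) and Ahmadi-Javid and Mohammadi (2026) obtain tight ratios with several resources. In those two models each sale uses one resource, and there are no demand bounds.

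The closest network study is by Perakis and Roels (2010). They formulate maximin and minimax-regret problems under polyhedral demand uncertainty, for prescribed classes of open-loop controls. We compare our policies with all online policies.

In online packing, Awerbuch, Azar and Plotkin (1993) and Buchbinder and Naor (2009) use prices that rise with the load. Their guarantees are logarithmic in the size of the network and in the spread of revenue per unit of capacity. Gupta and Nagarajan (2014) exploit sparsity, and Kesselheim, Molinaro and Singla (2024) treat more general feasible sets. We borrow load-dependent prices from this work, but compute the price curves from the instance.

Approximating the best online algorithm for a given instance has been studied for metrical task systems (Burley and Irani, 1997) and for stochastic matching (Papadimitriou et al., 2021). For network RM with demand bounds, we know of no earlier approximation whose factor is independent of the fares and bounds.

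Our proofs use several known devices. The random stopping price in Section 4.1 comes from one-way trading (El-Yaniv et al., 2001). Appendix C samples independently and then repairs infeasibility, as in work on correlation gaps (Agrawal et al., 2012) and sparse packing (Bansal et al., 2012). The hardness proofs use the coloring game of Feige et al. (2002), constraints on small conflicting sets in the spirit of Chekuri and Khanna (2004), and the minimax-and-sampling argument of Lipton and Young (1994).

## 3 Problem Definition

There are $m$ legs, each with capacity scaled to one. A unit of product $j$ earns the fare $f_j>0$ and uses $a_{ij}\ge0$ of leg $i$. Each product uses at least one and at most $k$ legs, where $2\le k\le m$. The *yield* of $j$ on leg $i$ is $v_{ij}=f_j/a_{ij}$, which is infinite if $a_{ij}=0$. The seller knows these data, together with bounds $0\le L_j\le U_j$, where $0<U_j<\infty$.

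An input sequence $I$ is a finite list of requests, each for some amount of one product. Its *profile* $d$, the vector of total demands, must satisfy $L\le d\le U$. A policy irrevocably accepts part of each request on arrival, subject to the capacities. This is the continuous problem of LGBK. The offline revenue is
$$R^*(d)=\max\{f\cdot y:\ Ay\le \mathbf 1,\ 0\le y\le d\}.$$

The CR of a policy is the largest $z$ such that its expected revenue is at least $zR^*(d)$ on every input sequence. The sequence is chosen without seeing the policy's random choices. We write $z^*\le1$ for the supremum of the CR over all policies, with no limit on their computation. The maximum absolute regret (MAR) of a policy is the supremum over sequences of $R^*(d)$ minus its expected revenue.

We will use
$$Q=\{y:\ Ay\le\mathbf 1,\ 0\le y\le U\},\qquad \varphi(w)=\max_{y\in Q}w\cdot y,\qquad B=R^*(L).$$
Thus $B$ is the revenue that can be secured in advance. The function $\varphi$ is monotone, subadditive and positively homogeneous. For a set $S$ of products, $w[S]$ is the vector $w$ with its entries outside $S$ set to zero. Finally, $J_i(p)=\{j:v_{ij}\le p\}$.

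## 4 Near-Optimal Static Policies for the Competitive Ratio Problem

We first identify a family of sequences that bounds $z^*$ from above. We then formulate an LP and turn its solution into a policy. The policy is static, in that all its parameters are fixed before bookings begin.

### 4.1 Sequence Reduction

The extreme sequences of LGBK, which they call CAST sequences, put the low fares at their upper bounds and the high fares at their lower bounds. In a network we give each leg its own dividing point.

**Definition 1** *For $\theta\in\mathbb R_+^m$, let $J(\theta)=\bigcup_iJ_i(\theta_i)$. The sequence $CAST(\theta)$ has one block for each leg $i=1,\dots,m$. Block $i$ requests $U_j$ units of each product in $J_i(\theta_i)$ not requested earlier, in increasing order of $v_{ij}$, with ties broken by index. A final block requests $L_j$ units of each product outside $J(\theta)$.*

**Proposition 1** *Let $\lambda\in\mathbb R^m_+$, and let $\theta_1,\dots,\theta_m$ be independent, with $\Pr(\theta_i\ge p)\le\lambda_i/p$ for all $p>0$. Then*
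$$z^*\;\mathbb E\,\varphi\big(f[J(\theta)]\big)\le B+\sum_i\lambda_i. \tag{1}$$

The proof is in Appendix A. We will see that these independent choices are nearly as damaging as any strategy of the adversary.

It would not suffice to examine one leg at a time. Take $n=2^\Lambda$ feeder legs with one seat each, and trunk legs $t=1,\dots,\Lambda$ with $n/2^t$ seats. Each feeder connects to trunk $t$ at fare $2^t$, with demand in $[0,1]$. A separate leg has guaranteed revenue $n$. The products of any one leg are worth at most $n$, so they cannot push the ratio below $1/2$.

Now let round $t$ request the fare $2^t$ on a random half of the feeders that remain from the previous round. The offline revenue is at least $n+\Lambda n/2$. Online, a feeder seat earns at most 1 in expectation, because its fare doubles whenever its chance of being requested halves. Hence $z^*\le4/\Lambda$.

### 4.2 A Linear Programming Formulation for the Network Problem

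Each leg will carry a bid price that rises as seats are sold. We need a rule for combining the prices along an itinerary.

**Definition 2** *A closing rule is a step function $\kappa(\tau)=\sum_\nu c_\nu\mathbf 1\{\tau\ge\tau_\nu\}$ with finitely many steps, where $c_\nu>0$, $\sum_\nu c_\nu=1$ and $0<\tau_\nu\le1$, such that for all $s_1,\dots,s_k\ge0$,*
$$\sum_{i=1}^k\kappa(s_i)<1\quad\Longrightarrow\quad\sum_{i=1}^ks_i\le1. \tag{2}$$
*Its cost is $\gamma=\sum_\nu c_\nu/\tau_\nu$.*

We use two rules. The *nested rule* is $\kappa(\tau)=\mathbf 1\{\tau\ge1/k\}$, with cost $k$.

For the *bid-price rule*, let $D=\lceil\log_2k\rceil$. The steps are at $\tau_\nu=2^{-\nu-2}$ for $\nu=0,\dots,D-1$, and $\kappa(\tau_\nu)=4\tau_\nu$. Whenever $\kappa(s)<1$, we have $s\le2^{-D-1}+\kappa(s)/2$, and summing gives (2). The lowest step contributes 4 to the cost and each other step contributes 2, so $\gamma=2D+2$. This rule also satisfies
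$$\kappa(\tau)\le4\tau\ \text{ for all }\tau\ge 0,\qquad\kappa(\tau)=0\ \text{ for }\tau\le1/(4k). \tag{3}$$

Fix a closing rule. The *price points* of leg $i$ are the distinct finite numbers $\tau_\nu v_{ij}$. List them as $p_{i1}<\dots<p_{in_i}$, and put $p_{i0}=0$ and $p_{i,n_i+1}=\infty$.

We split the fare vector as $f=(f-w)+w$. Offline revenue at the fares $f-w$ will be matched by the guaranteed revenue $B$. Offline revenue at the fares $w$ will be matched by sales made as demand arrives. Define
$$w^{i,p}_j=w_j\,\kappa(a_{ij}p/f_j),\qquad R_{it}(w)=\varphi(w^{i,p_{it}}).$$
We regard $R_{it}(w)$ as the revenue that leg $i$ must collect before its price reaches $p_{it}$. It is nondecreasing in $t$, and $R_{i0}(w)=0$. The capacity needed to meet these targets is
$$N_i(w)=\sum_{t=1}^{n_i}\frac{R_{it}(w)-R_{i,t-1}(w)}{p_{it}}
=\sum_{t=1}^{n_i}R_{it}(w)\Big(\frac1{p_{it}}-\frac1{p_{i,t+1}}\Big)
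=\int_0^\infty\varphi(w^{i,p})\frac{dp}{p^2}. \tag{4}$$
The terms of the first sum play the role of the quantities $g_i$ in LGBK. We call the following problem the *Network Bounded Model*:
$$
\begin{aligned}
\textbf{NBM}:\qquad 1/\hat z=\min\ \ &\alpha+\beta+\psi\\
\text{s.t.}\ \ &\varphi(f-w)\le\alpha B,\\
&N_i(w)\le\beta,\qquad i=1,\dots,m,\\
&0\le w\le\psi f,\quad \psi\le1,\quad \alpha\ge0.
\end{aligned}
$$

For either of our rules, NBM is an LP of polynomial size. The coefficients in the second sum of (4) are nonnegative, so only upper bounds on values of $\varphi$ are needed. By duality, $\varphi(w')\le R$ holds exactly when there are $\pi,\rho\ge0$ with $A^{\top}\pi+\rho\ge w'$ and $\mathbf 1\cdot\pi+U\cdot\rho\le R$.

The choice $w=f$ is always feasible. If $B>0$, the choice $w=0$ shows that $\hat z\ge R^*(L)/R^*(U)$, which equals one when demand is known.

### 4.3 Seat Inventory Control Policy: Solution to NBM

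Let $(w,\alpha,\beta,\psi)$ solve NBM. Since $Q$ contains a strictly positive vector, $\alpha=0$ forces $w=f$ and $\beta=0$ forces $w=0$. Hence $\alpha+\beta>0$. Let $y^L$ be an offline optimal solution for the profile $L$, and set
$$u=\frac{\alpha}{\alpha+\beta}\,y^L,\qquad x_{it}=\frac{R_{it}(w)-R_{i,t-1}(w)}{(\alpha+\beta)\,p_{it}}. \tag{5}$$

The *NBM policy* works as follows.

1. The first $u_j$ units of demand for product $j$ receive dedicated seats. Further demand is *overflow*.
2. The bid price $P_i$ of leg $i$ is $p_{it}$, where $t\in\{0,\dots,n_i\}$ is the largest index such that overflow sales occupy at least $x_{i1}+\dots+x_{it}$ of the leg.
3. Product $j$ is *open* while $\sum_i\kappa(a_{ij}P_i/f_j)<1$. An overflow request is served until it is exhausted or its product closes.

Under the nested rule, product $j$ is open exactly when the overflow load on each of its legs is below a fixed limit. On each leg these limits are nested by yield.

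**Proposition 2** *For every closing rule, the NBM policy respects the capacities and has CR at least $\hat z$.*

Appendix B contains the proof. It remains to compare $\hat z$ with what any other policy could achieve. Let $H$ be the minimum of $\alpha+\beta$ in NBM when $\psi$ is fixed at one, so that $1/\hat z\le1+H$. Let
$$\eta=1+\frac{2\ln(k+1)}{\ln(1+\ln(k+1))}.$$
Then $\eta<4$ for $k=2$, and $\eta=O(\log k/\log\log k)$ as $k$ grows.

**Proposition 3** *(a) For every closing rule, $H\le\eta(1+\gamma)/z^*$.*

*(b) For every closing rule, $H\le\gamma/z^*$ if $L=0$.*

*(c) For the bid-price rule, $H\le1+4\ln(4km)+2\gamma/z^*$.*

The proof, in Appendix C, converts a dual solution into a distribution over CAST sequences. Propositions 2 and 3, together with $z^*\le1$, give our main result.

**Theorem 1** *Consider the continuous network problem with demand bounds, with $m$ legs and at most $k$ legs per product. For either closing rule, the NBM policy is deterministic, is computable in polynomial time, and has CR at least $\hat z$. No policy, deterministic or randomized, has CR greater than $C\hat z$, where $C$ is as follows.*

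| Closing rule | Any bounds | $L=0$ |
|---|---|---|
| Nested | $1+(k+1)\eta$ | $k+1$ |
| Bid-price | $\min\{1+(2D+3)\eta,\ \ 4D+6+4\ln(4km)\}$ | $2D+3$ |

*In particular, the bid-price rule has $C=O(\min\{\log^2k/\log\log k,\log m\})$, and $C=O(\log k)$ if $L=0$. For $k=2$, the nested rule has $C\le13$, and $C=3$ if $L=0$.*

## 5 Complexity of the Competitive Ratio and Absolute Regret Problems

On one leg, the optimal CR has a closed form. Our next result shows that tractability is lost at a single hub, where each product uses at most one inbound and one outbound leg. The proof is in Appendix D.

**Theorem 2** *There is a constant $\delta_0>0$ such that it is NP-hard to distinguish $z^*\le3/5$ from $z^*\ge3/5+\delta_0$, even for single-hub networks with two distinct fares.*

The difficulty grows with the length of the itineraries. To approximate a quantity $z$ within a factor $C$ means to compute a number in $[z/C,z]$.

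**Theorem 3** *There is a constant $c>0$ such that the following hold, even when all $a_{ij}\in\{0,1\}$.*

*(a) For every sufficiently large fixed $k$, it is NP-hard to approximate $z^*$ within $c\log k/\log\log k$.*

*(b) If $k$ is unrestricted, no polynomial-time algorithm approximates $z^*$ within $o(\log m/(\log\log m)^2)$, unless $\mathrm{NP}\subseteq\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$.*

*(c) For every sufficiently large fixed $k$, it is NP-hard to approximate the minimum MAR within $k^c$.*

See Appendix E for the proof. On a single leg, LGBK handle the two criteria by one method. Theorems 1 and 3(c) show that the criteria separate on networks: the best CR can be approximated within a power of $\log k$, and the best MAR cannot, unless P = NP.

## 6 Dynamic Policies

Theorem 3 concerns the computation of a guarantee. A dynamic policy need not compute one. It could conceivably match the best policy by re-optimizing as the adversary reveals its plan. We rule this out as well.

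A *polynomial-time policy* is an algorithm, possibly randomized, that is given the instance and makes each decision in time polynomial in the size of the instance and of the history.

**Theorem 4** *There is a constant $c>0$ such that the following holds for every sufficiently large fixed $k$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every polynomial-time policy has CR below $z^*/(c\log k/\log\log k)$ on some instance with at most $k$ legs per product and all $a_{ij}\in\{0,1\}$.*

The proof, in Appendix F, builds networks in which only a few fare classes on each leg deserve protection. A policy that knows these classes does well. Identifying them before their demand arrives requires distinguishing colorable graphs from graphs that are far from colorable.

## 7 Conclusions

The single-leg theory of LGBK rests on extreme sequences, a linear program and nested controls. All three extend to every network with divisible requests, at a cost that depends only on the length of the itineraries. Under a standard complexity assumption, this cost must grow with that length for any efficient policy.

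We have not determined the exact dependence on $k$: a factor $\log k$ separates Theorem 1 from Theorems 3(a) and 4. The constants in Theorem 1 are not optimized, and we have not tested the policies numerically. The best constant for a single hub remains open, as do extensions to indivisible requests and customer choice.

## Appendix A: Proof of Proposition 1

Fix a policy and a leg $i$. Condition on the policy's random choices and on $\theta_1,\dots,\theta_{i-1}$. Block $i$ is then a prefix of a fixed list, namely the block obtained when $\theta_i$ exceeds every finite yield.

Let $s_j$ be the amount of product $j$ that the policy accepts when shown this whole list. Feasibility gives $\sum_ja_{ij}s_j\le1$. Since the policy is online, it accepts the same amount $s_j$ whenever $\theta_i\ge v_{ij}$. Otherwise $j$ does not appear in the block. By independence, the expected revenue from block $i$ is
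$$\sum_jf_js_j\Pr(\theta_i\ge v_{ij})\le\lambda_i\sum_ja_{ij}s_j\le\lambda_i.$$

Sales in the final block are feasible for the profile $L$, so they earn at most $B$. The offline revenue of $CAST(\theta)$ is at least $\varphi(f[J(\theta)])$. Averaging the definition of the CR over $\theta$ gives (1). ∎

## Appendix B: Proof of Proposition 2

*Feasibility.* Dedicated seats use at most $\alpha/(\alpha+\beta)$ of each leg. If $P_i=p_{in_i}$, then $\kappa(a_{ij}P_i/f_j)=1$ for every product using leg $i$, and all these products are closed. The overflow load therefore never exceeds
$$\sum_tx_{it}=N_i(w)/(\alpha+\beta)\le\beta/(\alpha+\beta).$$

*Overflow revenue.* Suppose $j$ is open when the prices are $P_i=p_{i,t_i}$. On each leg of $j$ we have $t_i<n_i$, and $\kappa(a_{ij}p/f_j)$ is constant for $p\in[p_{i,t_i},p_{i,t_i+1})$. Apply (2) with prices in these intervals, and let the prices rise to the right endpoints. This gives
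$$f_j\ge\sum_{i:\,a_{ij}>0}a_{ij}\,p_{i,t_i+1}.$$
At this moment, sales on leg $i$ are filling the bucket $x_{i,t_i+1}$. Thus the overflow revenue pays at least $p_{it}$ for each unit of capacity sold in bucket $x_{it}$. If $P_i$ now denotes the final price, (5) telescopes to
$$\text{overflow revenue}\ \ge\ \sum_i\ \sum_{t\ge1:\,p_{it}\le P_i}p_{it}x_{it}=\frac1{\alpha+\beta}\sum_i\varphi(w^{i,P_i}).$$

*Comparison with the offline revenue.* Let $V$ be the total revenue, and let $y\in Q$ be offline optimal for the realized profile $d$. Let $S$ be the set of products that are closed at the end. Since $d\ge L\ge u$, the dedicated seats earn $\alpha B/(\alpha+\beta)$. Hence
$$(\alpha+\beta)V\ge\varphi(f-w)+\sum_i\varphi(w^{i,P_i})\ge(f-w)\cdot y+\sum_jw_jy_j\sum_i\kappa(a_{ij}P_i/f_j).$$
The inner sum is at least one for $j\in S$. So the right side is at least $(f-w)\cdot y+\sum_{j\in S}w_jy_j$.

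Prices never fall, so all demand for products outside $S$ was accepted. This gives
$$\sum_{j\notin S}w_jy_j\le\psi\sum_{j\notin S}f_jd_j\le\psi V.$$
Adding the two bounds yields $f\cdot y\le(\alpha+\beta+\psi)V$. ∎

## Appendix C: Proof of Proposition 3

Define
$$M_i(w)=\int_0^\infty\varphi\big(w[J_i(p)]\big)\frac{dp}{p^2}.$$
We have $w^{i,p}=\sum_\nu c_\nu\,w[J_i(p/\tau_\nu)]$. Subadditivity, a change of variable and $\tau_\nu\le1$ give, for every $b\ge0$,
$$\int_b^\infty\varphi(w^{i,p})\frac{dp}{p^2}\le\gamma\int_b^\infty\varphi\big(w[J_i(p)]\big)\frac{dp}{p^2}. \tag{6}$$
In particular, $N_i(w)\le\gamma M_i(w)$.

Next, for a scalar $\lambda>0$, let $\theta_i$ have density $\lambda/p^2$ on $[\lambda,\infty)$, and set the other thresholds to zero. Proposition 1 gives
$$\int_\lambda^\infty\varphi\big(f[J_i(p)]\big)\frac{dp}{p^2}\le\frac{B+\lambda}{\lambda z^*}. \tag{7}$$

**Part (b).** If $L=0$, then $B=0$. Letting $\lambda\to0$ in (7) gives $M_i(f)\le1/z^*$. Take $w=f$ and $\alpha=0$. Parts (a) and (c) also follow in this case, so assume $B>0$ from now on.

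**Part (c).** Let $S=\bigcup_iJ_i(B/m)$ and $w=f-f[S]$. Products in $J_i(p)$ satisfy $f_j\le pa_{ij}$, so $\varphi(f[J_i(p)])\le p$. Thus $\varphi(f-w)\le B$, and $\alpha=1$ is feasible. Split the integral in (4) into three ranges.

- For $p\le B/(4km)$, we have $w^{i,p}=0$ by (3).
- For $B/(4km)<p\le B$, (3) gives $w_j^{i,p}\le4pa_{ij}$, so $\varphi(w^{i,p})\le4p$. This range contributes at most $4\ln(4km)$.
- For $p>B$, the contribution is at most $2\gamma/z^*$, by (6) and (7) with $b=\lambda=B$.

Hence $\beta=4\ln(4km)+2\gamma/z^*$ is feasible.

**Part (a).** Let $v_i^1<v_i^2<\cdots$ be the distinct finite yields on leg $i$. Put $J_{is}=J_i(v_i^s)$ and $\mu_{is}=1/v_i^s-1/v_i^{s+1}$, where the yield after the last one is $\infty$. Then $M_i(w)=\sum_s\mu_{is}\varphi(w[J_{is}])$.

*Step 1: a dual solution.* By (6),
$$HB\le\min_{0\le w\le f}\ \max_{\lambda\ge0,\ \sum_i\lambda_i=\gamma B}\Big\{\varphi(f-w)+\sum_i\lambda_iM_i(w)\Big\}.$$
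The expression is convex in $w$ and linear in $\lambda$, so the minimum and maximum may be exchanged. Fix a maximizing $\lambda$.

Now write each $\varphi$ as a maximum. The expression becomes the maximum of $(f-w)\cdot y+w\cdot\bar y$, where
$$y\in Q,\qquad \bar y=\sum_{i,s}\lambda_i\mu_{is}\,y^{is},\qquad y^{is}\in Q\text{ is supported on }J_{is}.$$
Exchange minimum and maximum again, and minimize over each $w_j\in[0,f_j]$. We obtain vectors of this form with
$$\sum_jf_j\min\{y_j,\bar y_j\}\ge HB.$$

For each $j$ with $\bar y_j>y_j$, multiply the $j$th entry of every $y^{is}$ by $y_j/\bar y_j$. Decreasing a nonnegative vector keeps it in $Q$. After this change, therefore,
$$y^{is}\in Q,\qquad\bar y\in Q,\qquad f\cdot\bar y\ge HB. \tag{8}$$

*Step 2: a random CAST sequence.* Let $\Pi_{is}$ be independent Poisson variables with means $\lambda_i\mu_{is}$. Let $\theta_i$ be the largest $v_i^s$ with $\Pi_{is}>0$, or zero if there is none. The $\theta_i$ are independent, and
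$$\Pr(\theta_i\ge p)\le\sum_{s:\,v_i^s\ge p}\lambda_i\mu_{is}\le\lambda_i/p.$$
Proposition 1 therefore gives
$$z^*\,\mathbb E\,\varphi(f[J(\theta)])\le(1+\gamma)B. \tag{9}$$

*Step 3: an offline solution.* The vector $Y=\sum_{i,s}\Pi_{is}y^{is}$ is supported on $J(\theta)$ and has mean $\bar y$, but it may lie outside $Q$. Write the capacity and upper-bound constraints of $Q$ in the form $g\cdot y\le1$, with $g\ge0$. Product $j$ appears in at most $k+1$ of them. Let $Z_j$ be the largest value of $g\cdot Y$ among these, and set
$$X_j=Y_j/\max\{1,Z_j\}.$$
Every constraint satisfies $g\cdot X\le g\cdot Y/\max\{1,g\cdot Y\}\le1$. Thus $X\in Q$, and $\varphi(f[J(\theta)])\ge f\cdot X$.

A Poisson variable satisfies $\mathbb E[\Pi F(\Pi)]=\mathbb E[\Pi]\,\mathbb E[F(\Pi+1)]$ for nonnegative $F$. Raising $\Pi_{is}$ by one raises $Z_j$ by at most one, because $y^{is}\in Q$. With Jensen's inequality, this gives
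$$\mathbb EX_j=\sum_{i,s}y_j^{is}\,\mathbb E\frac{\Pi_{is}}{\max\{1,Z_j\}}\ge\bar y_j\,\mathbb E\frac1{1+Z_j}\ge\frac{\bar y_j}{1+\mathbb EZ_j}.$$

It remains to bound $\mathbb EZ_j$. By (8), $g\cdot y^{is}\in[0,1]$ and $g\cdot\bar y\le1$ for every constraint $g$. For $\tau>0$, convexity of the exponential gives
$$\mathbb Ee^{\tau g\cdot Y}=\exp\Big(\sum_{i,s}\lambda_i\mu_{is}\big(e^{\tau g\cdot y^{is}}-1\big)\Big)\le\exp(e^\tau-1).$$
Summing over the constraints that contain $j$ and applying Jensen's inequality, we get $\tau\,\mathbb EZ_j\le\ln(k+1)+e^\tau-1$. The choice $\tau=\ln(1+\ln(k+1))$ gives $1+\mathbb EZ_j\le\eta$.

Hence $\mathbb E\,\varphi(f[J(\theta)])\ge f\cdot\bar y/\eta\ge HB/\eta$. Combining this with (9) proves (a). ∎

## Appendix D: Proof of Theorem 2

We use the following result of Feige et al. (2002). There is a constant $\delta>0$ for which it is NP-hard to distinguish two kinds of 5-regular graphs. A *colorable* graph has a proper 3-coloring. In a *far* graph, every 3-coloring leaves at least a fraction $\delta$ of the edges monochromatic.

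Let $G$ be 5-regular with $N$ vertices. Form $G'$ on the pairs (vertex, color). Two pairs are adjacent if they have the same vertex, or if they have adjacent vertices and the same color. Then $G'$ is 7-regular with $3N$ vertices, and its independent sets are the proper partial colorings of $G$. If $G$ is far, such a coloring omits at least $\delta N/2$ vertices, since each omitted vertex meets only 5 of the $5N/2$ edges.

Create an inbound leg with 7 seats for each vertex of $G'$, and an outbound leg with one seat for each edge. Each inbound leg has a local product with fare $1/3$ and $L=U=7$. Each incident vertex–edge pair has a connecting product with fare 1 and bounds $[0,1]$.

Offline, local demand fills all remaining inbound seats. If the offline solution sells $Y$ connecting units, then $Y\le21N/2$ and
$$R^*=7N+\tfrac23Y\le14N.$$

*Colorable case.* Permute the colors of a proper coloring at random. This gives an independent set of size $N$ in $G'$ that contains each vertex with probability $1/3$. Send all local demand, followed by all connecting demand at this set. Then $R^*=35N/3$. Each inbound seat earns at most $1/3$ in expectation, whether it is sold locally or held back. Every policy therefore earns at most $7N$, and $z^*\le3/5$.

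*Far case.* On each inbound leg, sell $23/5$ seats locally and reserve $12/5$. Accept $2/5$ of each connecting request while the reserve lasts. Outbound loads are then at most $4/5$. Let $y_v$ be the offline connecting sales on inbound leg $v$. The policy earns at least
$$\tfrac{23}5N+\tfrac25\sum_v\min\{y_v,6\}=\tfrac{23}5N+\tfrac25Y-\tfrac25\sum_v(y_v-6)^+.$$

The last sum is convex in the connecting sales. Over the outbound capacity constraints, it is therefore maximized at an integral point. There it counts the vertices that receive all seven of their edges, and these form an independent set. So the sum is at most $(1-\delta/2)N$.

The revenue is thus at least $\frac35R^*+\delta N/5$, and $z^*\ge3/5+\delta/70$. ∎

## Appendix E: Proof of Theorem 3

### E.1 The coloring game

Let $G$ be 5-regular with $N$ vertices, and fix integers $r\ge1$ and $h\ge2$. A *test* is an $r$-tuple of pairs (edge, endpoint). The set $T$ of tests has size $(5N)^r$. A test poses two *questions*: its tuple of edges and its tuple of endpoints.

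One prover sees the edges and gives each of them two distinct endpoint colors. This answer lies in a set $\Sigma$ of size $6^r$. A second prover sees the endpoints and colors them. The provers win if their answers agree in all $r$ coordinates.

If $G$ is far and $r=1$, they win a uniformly random test with probability at most $1-\delta/2$. Raz (1998) proved that the value of a repeated two-prover game falls exponentially in $r$, at a rate depending only on the original value and the sizes of the answer sets. So for far graphs the winning probability is at most $2^{-c_0r}$, for a constant $c_0>0$.

A *view* is a pair $(e,a)\in T\times\Sigma$. It specifies matching answers to both questions of the test $e$. A *conflict set* is a nonempty set of at most $h$ views that share a question and give pairwise different answers to it. Each question occurs in at most $30^r$ views. Hence each view lies in at most $2\cdot30^{r(h-1)}\le30^{rh}$ conflict sets. Put $\sigma=h^22^{-c_0r}$.

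**Lemma 1** *(a) If $G$ is colorable, there is a random set $W$ of views with exactly one view of each test and at most one view of each conflict set. It contains each view with probability $1/|\Sigma|$.*

*(b) Let $G$ be far, and give the views nonnegative weights that sum to at most one on each conflict set. Then at most $\sigma|T|$ views have weight above $1/h$.*

*Proof.* For (a), take a proper coloring, and permute its colors uniformly and independently in each of the $r$ coordinates. Let $W$ consist of the views that agree with these $r$ colorings.

For (b), call a view heavy if its weight exceeds $1/h$. The heavy views give fewer than $h$ different answers to each question, since otherwise a conflict set would have weight above one. Let each prover choose uniformly among these answers, or arbitrarily if there are none. A test with $n$ heavy views is then won with probability at least $n/h^2$. Averaging over tests gives the bound. ∎

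### E.2 The network

Take integers $\Lambda,K\ge1$, and graphs $G_{tb}$ for $1\le t\le\Lambda$ and $1\le b\le K$. Each graph has $N$ vertices and is colorable or far. Index the tests of all these graphs by one set $T$. Let $\mathcal X=\{1,\dots,K\}\times T\times\Sigma$ and $q=K|\Sigma|$. All legs have one seat, and a unit of a product uses one seat on each of its legs.

- There is a *main leg* for each $\xi=(\xi_1,\dots,\xi_\Lambda)\in\mathcal X^\Lambda$. We write $\xi_t=(b_t,e_t,a_t)$.
- For each level $t$, product $(t,\xi)$ uses main leg $\xi$. Its fare is $F_t=q^t/|\mathcal X|^\Lambda$ and its bounds are $[0,1]$.
- The *context* of $(t,\xi)$ is $(t;\,e_1,\dots,e_{t-1};\,\xi_{t+1},\dots,\xi_\Lambda)$. A *cell* consists of the products with a given context and a given $\xi_t$. The graph of this cell is $G_{t,b_t}$.
- There is a *side leg* for each level-$t$ context, each $b$, and each conflict set of $G_{tb}$. It is used by those products of the context that have $b_t=b$ and $(e_t,a_t)$ in the conflict set.
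- One further leg carries a single product with fare 1 and $L=U=1$.

Each product uses at most $1+30^{rh}$ legs. There are $1/(F_t|T|)$ contexts at level $t$. Thus selling $|T|$ units in every context of one level earns exactly 1.

*Offline sales.* In any feasible solution each cell sells at most one unit, because single views are conflict sets. Call a cell *heavy* if it sells more than $1/h$. Applying Lemma 1(b) to each context and each $b$ gives
$$\text{revenue from heavy cells with far graphs}\le\Lambda K\sigma. \tag{10}$$

*Cell-limit policies.* Such a policy accepts the guaranteed unit and serves each cell up to a fixed limit. It is feasible if all limits are at most $1/h$ and the limits of the $\Lambda$ cells meeting each main leg sum to at most one.

### E.3 A hard sequence

Suppose that for each $t$ we have an index $b_t^*$ with $G_{t,b_t^*}$ colorable. Draw independent sets $W_t$ for these graphs from Lemma 1(a). Main leg $\xi$ is *alive at level $t$* if $b_s=b_s^*$ and $(e_s,a_s)\in W_s$ for all $s\le t$. Exactly $1/F_t$ legs are alive at level $t$.

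In phase $t=1,\dots,\Lambda$, request one unit of $(t,\xi)$ for each leg alive at level $t$, in lexicographic order. The guaranteed unit comes last.

Each cell contains at most one requested product. The requested cells of a level-$t$ context have their views in $W_t$. So no side leg can be overloaded. Selling on each main leg at its last live level gives
$$R^*\ge1+\Lambda(1-1/q)\ge1+\Lambda/2. \tag{11}$$

Now fix a policy, and consider its main-leg loads after phase $t$. Define three averages of these loads:

- $A_t$, over the legs alive at level $t$;
- $A_t'$, over the legs alive at level $t+1$, with $A_0'=0$;
- $A_t(b)$, over the legs alive at level $t$ that have $b_{t+1}=b$.

Phase $t$ earns exactly $A_t-A'_{t-1}$. The loads after phase $t$ do not depend on $W_{t+1}$. By Lemma 1(a), the mean of $A_t'$ over $W_{t+1}$ is therefore $A_t(b^*_{t+1})$. Since $A_\Lambda\le1$,
$$\mathbb E[\text{revenue}]\le2+\sum_{t=1}^{\Lambda-1}\mathbb E\big[A_t-A_t(b^*_{t+1})\big]. \tag{12}$$
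Note also that $A_t=\frac1K\sum_bA_t(b)$.

### E.4 The three bounds

Take $K=1$ and $\Lambda=h$, and let every graph equal $G$.

If $G$ is colorable, the sum in (12) vanishes. By (11), $z^*\le4/h$ and the minimum MAR is at least $h/2-1$.

If $G$ is far, use the limit $1/h$ in every cell. This policy sells at least the offline amount in every cell that is not heavy. By (10), its regret is at most $h\sigma$. It also earns at least 1, so $z^*\ge1/(1+h\sigma)$.

For parts (a) and (b), let $r=O(\log h)$ be the least integer with $\sigma\le h^{-4}$. The two cases then differ in $z^*$ by a factor of at least $h/8$.

**(a)** Choose the largest $h$ with $1+30^{rh}\le k$. Then $h=\Theta(\log k/\log\log k)$. For fixed $k$, the network has size polynomial in $N$.

**(b)** Fix $\varepsilon>0$ and take $h=\lceil N^\varepsilon\rceil$. The network can be built in time $2^{O(h\log^2N)}$, and it has $m\ge2^h$ legs. Hence $\log m/(\log\log m)^2=O(h)$, with a constant depending on $\varepsilon$. The assumed algorithm would have factor $o(h)$ on these networks. It would distinguish colorable from far graphs in time $2^{O(N^\varepsilon\log^2N)}$. Since $\varepsilon$ is arbitrary, the claim follows.

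**(c)** Take $h=4$, and choose the largest $r$ with $1+30^{4r}\le k$. The minimum MAR is at least 1 in the colorable case. In the far case it is at most $64\cdot2^{-c_0r}=k^{-\Omega(1)}$. ∎

## Appendix F: Proof of Theorem 4

Choose $h$ and $r$ as in the proof of Theorem 3(a), but set $\Lambda=K=h^2$. Suppose that at each level $t$ exactly one graph $G_{t,b_t^*}$ is colorable, and the others are far.

*Step 1: $z^*\ge1/(2h)$.* Call a level-$t$ cell *favored* if $b_t=b_t^*$ and fewer than $h$ indices $s>t$ have $b_s=b_s^*$. Give favored cells the limit $1/(2h)$, and all other cells the limit $1/(2h^2)$. Each main leg meets at most $h$ favored cells, so this cell-limit policy is feasible.

Fix any input and an offline optimal solution. In each cell that is favored or not heavy, the policy sells at least $1/(2h)$ times the offline amount. The remaining cells are of two kinds.

- Heavy cells with far graphs earn at most $\Lambda K\sigma\le1$ offline, by (10).
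- Unfavored cells with colorable graphs have at least $h$ later indices with $b_s=b_s^*$. They occur in at most a fraction $\binom{\Lambda}{h}K^{-h}\le1/h!$ of the contexts of a level. A context has $|T||\Sigma|$ cells with a colorable graph, so together they earn at most $\Lambda|\Sigma|/h!$. This is at most 1 for large $h$, because $|\Sigma|=h^{O(1)}$.

If the policy earns $V$, then $R^*\le3+2h(V-1)\le2hV$. This proves the claim.

*Step 2: an efficient policy gives a distinguishing test.* Suppose that a polynomial-time policy has CR at least $12z^*/h$ on every instance with at most $k$ legs per product and $a_{ij}\in\{0,1\}$. By Step 1 and (11), it earns at least 3 in expectation on the sequence of Section E.3. So the sum in (12) is at least 1.

Let $\mathcal D^+$ and $\mathcal D^-$ be any distributions on colorable and far graphs with $N$ vertices. Choose the $b_t^*$ uniformly. Draw each $G_{t,b_t^*}$ from $\mathcal D^+$ and the other graphs from $\mathcal D^-$, all independently. For some $t<\Lambda$, the quantity
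$$\Delta=A_t-A_t(b^*_{t+1})\in[-1,1]$$
has expectation at least $1/\Lambda$.

To compute $\Delta$, we build the network and simulate the first $t$ phases. This does not require $W_{t+1}$, or any coloring of the graph $G=G_{t+1,b^*_{t+1}}$. Write $\Delta=\Phi_\omega(G)$, where $\omega$ comprises $t$, the indices $b^*$, the other graphs, the sets $W_1,\dots,W_t$, and the policy's random bits. The data $\omega$ are independent of $G$, and each function $\Phi_\omega$ has a circuit of size polynomial in $N$.

Now draw $G$ from $\mathcal D^-$ instead. The $K$ graphs at level $t+1$ become independent and identically distributed. Hence $b^*_{t+1}$ is uniform and independent of everything the policy sees in the first $t$ phases. Since $A_t=\frac1K\sum_bA_t(b)$, the expectation of $\Delta$ is now zero. So some fixed $\omega$ satisfies
$$\mathbb E_{G\sim\mathcal D^+}\Phi_\omega(G)-\mathbb E_{G\sim\mathcal D^-}\Phi_\omega(G)\ge1/\Lambda. \tag{13}$$

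*Step 3: one circuit for all graphs of size $N$.* Consider the finite zero-sum game in which one player chooses $\omega$, and the other chooses a colorable graph $G^+$ and a far graph $G^-$. The payoff to the first player is $\Phi_\omega(G^+)-\Phi_\omega(G^-)$.

Inequality (13) applies to the two marginals of any mixed strategy of the second player. By the minimax theorem, there is a distribution of $\omega$ with
$$\mathbb E_\omega\Phi_\omega(G^+)-\mathbb E_\omega\Phi_\omega(G^-)\ge1/\Lambda\qquad\text{for all }G^+,G^-.$$

There are at most $2^{N^2}$ graphs. By Hoeffding's inequality and a union bound, some list of $O(\Lambda^2N^2)$ values of $\omega$ has an average of $\Phi_\omega(G)$ within $1/(3\Lambda)$ of its expectation for every $G$. Comparing this average with a fixed threshold separates colorable graphs from far graphs.

This is a circuit of polynomial size for an NP-hard problem, so NP ⊆ P/poly. Since $h/12=\Theta(\log k/\log\log k)$, the theorem follows. ∎
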